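# THE EXACT MIXING EXPONENT FOR THE CLASSICAL LIMIT LAW OF RECURSIVE KERNEL DENSITY ESTIMATORS UNDER LOCALLY TRANSITIVE ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider strictly stationary sequences in $R^d$ in which two blocks of lengths $k$ and $m$ at distance $l$ are within $C(k+m)^\theta l^{-\nu}$ of independence in total variation. Suppose that the densities of pairs of observations differ from the product density by a bounded amount, and that the bandwidths satisfy $b_n^d\propto n^{-\rho}$, $0<\rho<1$. We find an explicit number $\nu^*(\theta,\rho)$ with the following property. At a point where the marginal density is continuous and positive, the recursive kernel estimator has the same normal limit as under independence, for all such sequences, if and only if $\nu>\nu^*$. The threshold is nonincreasing in $\rho$, so small bandwidths tolerate more dependence. We also show that the dependence condition forces a sequence to be isomorphic to a Bernoulli shift if and only if $\nu>\theta$. More precisely, for nondecreasing $g$, exact independence of $n$-blocks at all distances $l\ge g(n)$ forces this property if $\sum g(n)/n^2<\infty$, and is compatible with zero entropy otherwise.

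*Key words and phrases:* Asymptotic normality, absolute regularity, density estimation, bandwidth, random Cantor set, Bernoulli shift.

## 1. Introduction

Kernel density estimators often behave under dependence as though the observations were independent. This paper determines how much dependence, of a kind defined through joint densities, a given bandwidth can tolerate. Let $X_t$, $t\in Z$, be strictly stationary with values in $R^d$ and marginal density $f$. The recursive estimator of Wolverton and Wagner (1969) and Yamato (1971) is

$$\hat f_n(x)=n^{-1}\sum_{t=1}^n b_t^{-d}K((x-X_t)/b_t).$$

We take $b_n=b_1n^{-\rho/d}$ with $0<\rho<1$. For independent observations,

$$T_n:=(nb_n^d)^{1/2}(\hat f_n(x)-E\hat f_n(x))\Rightarrow N(0,\sigma^2),\qquad \sigma^2=\frac{f(x)}{1+\rho}\int K^2. \tag{1.1}$$

Tran (1990) studied (1.1) under absolute regularity in the locally transitive sense (ARLT); see also Yoshihara (1984).

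DEFINITION 1.1. Let $\hat\beta(k,l,m)$ be the total variation distance between the joint law of $(X_1,\dots,X_k)$ and $(X_{k+l+1},\dots,X_{k+l+m})$ and the product of their laws. Given $\theta\ge0$ and $\nu>0$, the sequence satisfies ARLT$(\theta,\nu)$ if

$$\hat\beta(k,l,m)\le C(k+m)^\theta l^{-\nu}\qquad(k,l,m\ge1).$$

The case $\theta=0$ is absolute regularity at a polynomial rate. Tran's stated aim was to determine the trade-off between the bandwidth and the decay of dependence. The hypotheses of his Theorem 2.1 entail

$$\nu>\max\{2,\ (1+2\theta+3\rho)/(1-\rho)\}, \tag{1.2}$$

and the right side tends to infinity as $\rho\to1$. The true trade-off runs in the opposite direction. Put

$$\kappa=\min\Big\{1,\frac{1-\rho}{2\rho}\Big\}.$$

For $\theta\ge2$ let $\nu^*=\theta$. For $\theta<2$ let

$$\nu^*=\max(\nu_1,\nu_2),\qquad \nu_1=\theta+(2-\theta)\kappa,\qquad \nu_2=\theta+\frac{(4-3\theta)\kappa}{2-\theta+\theta\kappa}. \tag{1.3}$$

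Under the assumptions on $K$ and the densities stated in Section 2, we prove that **(1.1) holds for every ARLT$(\theta,\nu)$ sequence if and only if $\nu>\nu^*$.** Note that

$$\nu_2-\nu_1=\frac{\theta\kappa(1-\nu_1)}{2-\theta+\theta\kappa}. \tag{1.4}$$

The three exponents come from different obstructions. The exponent $\nu_1$ comes from bursts of visits to the neighbourhood of $x$ that are spread evenly over an interval of time. The exponent $\nu_2$ comes from bursts spread over a random Cantor set of dimension $1-\theta/2$. The exponent $\theta$ comes from dependence that cannot be seen in pairs of observations.

For ordinary strong mixing, asymptotic normality of kernel estimators was studied by Robinson (1983), Masry (1986), Bosq *et al.* (1999) and El Machkouri (2011), among others. On the polynomial scale these results do not go below $\nu=2$, and they use coefficients that involve an infinite past or future. For $\theta=0$, formula (1.3) gives $\nu^*=\min(2,1/\rho-1)$. Thus even nonsummable coefficients are allowed when $\rho>1/2$.

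It is also natural to ask how far the ARLT condition is from absolute regularity. Absolutely regular sequences are isomorphic to Bernoulli shifts (Friedman and Ornstein (1970), Ornstein (1974)). An argument in the spirit of Katznelson (1971) extends this to $\nu>\theta$. At $\nu=\theta$ we obtain binary sequences of zero entropy. They exist even when $n$-blocks are exactly independent at distances of order $n/\log n$, and we find the exact condition on this distance. Flaminio (1993) constructed mixing $k$-fold independent processes of zero entropy. The series in our condition is that of de Bruijn and Erdős (1952). It also governs a question on the entropy of subshifts in Gangloff and Hellouin de Menibus (2019).

Section 2 proves (1.1) for $\nu>\nu^*$. Its blocking along a Cantor set is adapted from Merlevède *et al.* (2009). Section 3 gives the counterexamples, the last of which develops the parity idea of Pruss (1998) and Bradley and Pruss (2009). Section 4 treats the Bernoulli property.

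We write $C$ and $c$ for positive constants that may change from line to line. Intervals of time are sets of consecutive integers. A *block factor* of a sequence $W$ is a sequence $\Phi(W_{t-R},\dots,W_{t+R})$, $t\in Z$, and $R$ is its radius.

## 2. Asymptotic normality of $\hat f_n$

ASSUMPTION 1. The kernel $K$ is bounded and continuous, $\int K=1$, and the function $z\mapsto\sup_{\|y\|\ge\|z\|}|K(y)|$ is integrable.

ASSUMPTION 2. All finite-dimensional densities exist. The density $f_l$ of $(X_0,X_l)$ satisfies $|f_l(y,z)-f(y)f(z)|\le M$ for all $y,z$ and $l\ge1$. The density $f$ is continuous and positive at $x$.

Write $v=b_n^d$, $w=1/v$ and $Y_t=vb_t^{-d}K((x-X_t)/b_t)$ for $1\le t\le n$. Then $T_n=(nv)^{-1/2}\sum(Y_t-EY_t)$. The assumptions and Bochner's lemma give, for $s\neq t$,

$$|Y_t|\le\|K\|_\infty,\qquad E|Y_t|\le Cv,\qquad E|Y_sY_t|\le Cv^2,\qquad \frac1{nv}\sum_{t=1}^nEY_t^2\to\sigma^2. \tag{2.1}$$

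If $F(0)=0$, then $|F(a+b)-F(a)-F(b)|\le\|F''\|_\infty|ab|$. Hence

$$\Big|F\Big(\sum y_i\Big)-\sum F(y_i)\Big|\le\|F''\|_\infty\sum_{i<j}|y_iy_j|. \tag{2.2}$$

In the three lemmas below, Assumptions 1 and 2 and ARLT$(\theta,\nu)$ hold with $\nu>\nu^*$. Put $\delta=\nu-\theta>0$. Let $\varepsilon>0$ be sufficiently small, depending on $\theta,\nu,\rho$, and define

$$p_0=w^{1-\varepsilon},\qquad p=\max\{p_0,\ n^{1/(1+\delta)}w^{\varepsilon}\}.$$

If $\nu>2$, let $q=1$. If $\nu\le2$, then necessarily $\theta<2$, $\kappa<1$ and $n\asymp w^{1+2\kappa}$. In this case let $q=\lfloor w^{1-\kappa-\varepsilon}\rfloor$.

Divide $\{1,\dots,n\}$ into *cells* of $q$ consecutive times, discarding an incomplete last cell. Fix a smooth compactly supported function $\chi$ with $|\chi(y)|\le|y|$, and with $\chi(y)=y$ for $|y|\le\|K\|_\infty$. Let $Z_i$ be the centered version of $\chi(\sum Y_t)$, the sum being over the $i$-th cell. Then

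$$|Z_i|\le C,\qquad E|Z_i|\le Cqv,\qquad E|Z_iZ_j|\le C(qv)^2\quad(i\ne j). \tag{2.3}$$

Applying (2.2) to $\chi$ and $\chi^2$ gives

$$E\Big|T_n-(nv)^{-1/2}\sum Z_i\Big|\to0,\qquad (nv)^{-1}\sum EZ_i^2\to\sigma^2. \tag{2.4}$$

Indeed, the first expression vanishes if $q=1$. Otherwise it is $O((nv)^{1/2}qv)=O(w^{-\varepsilon})$.

All intervals in this section are unions of cells, and $|I|$ is the number of times in $I$. Let $S_I$ and $s_I$ be the sums of $Z_i$ and $EZ_i^2$ over the cells of $I$. Thus $s_I\le C|I|v$.

LEMMA 2.1. *If $|I|\le p$, then $|ES_I^2-s_I|\le Cw^{-\varepsilon}|I|v$.*

PROOF. For cells at distance at most $p_0$, use (2.3). For cells at distance $l>p_0$, use $|EZ_iZ_j|\le Cq^\theta l^{-\nu}$. For fixed $i$, summing over the other cells of $I$ gives

$$\sum_{j\ne i}|EZ_iZ_j|\le Cqv\big\{w^{-\varepsilon}+wq^{\theta-2}\max(p_0^{1-\nu},p^{1-\nu})\log n\big\}.$$

By continuity, it suffices to check that the exponent of $w$ in the second term is negative at $\varepsilon=0$. If $\nu>2$, the exponent is $2-\nu$. If $\nu\le2$, the exponent of $wq^{\theta-2}$ is $1-(1-\kappa)(2-\theta)=\nu_1-1$. For $1\le\nu\le2$ the total is therefore $\nu_1-\nu<0$. For $\nu<1$ it is the larger of $\nu_1-\nu$ and

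$$\nu_1-1+\frac{(1+2\kappa)(1-\nu)}{1+\delta}=\frac{(2-\theta+\theta\kappa)(\nu_2-\nu)}{1+\delta},$$

and both are negative. ∎

Put $\eta=(\log n)^{-4}$. Any interval $I$ with $|I|>p_0$ can be split into consecutive intervals $I',G,I''$ with

$$|G|\asymp\eta|I|,\qquad |I|/3\le|I'|,|I''|\le|I|/2.$$

The distance from independence of the observations in $I'$ and $I''$ is at most

$$\beta_I=C\eta^{-\nu}|I|^{-\delta}. \tag{2.5}$$

We obtain the Lindeberg condition without higher moments. The idea is that a truncated variance can hardly decrease from one scale to the next, while Lemma 2.1 bounds the full variance. This leaves no variance for the tails.

LEMMA 2.2. *Let $\tau_I^2=w^{2\varepsilon}|I|v$. Uniformly for $p_0/3\le|I|\le p$,*

$$E[S_I^2;\ |S_I|>2\tau_I]=o(|I|v).$$

PROOF. Let $\psi_\tau(y)=\tau^2(1-e^{-y^2/\tau^2})$ and $\Psi_\tau(S)=\frac12E\psi_\tau(S-\tilde S)$, where $\tilde S$ is an independent copy of $S$. The quantity $\Psi_\tau(S)$ increases with $\tau$ and is at most $\operatorname{var}S$. If $\xi$ is $N(0,2/\tau^2)$ and $\phi_S$ is the characteristic function of $S$, then

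$$\psi_\tau(y)=\tfrac12\tau^2E|e^{i\xi y}-1|^2,\qquad \Psi_\tau(S)=\tfrac12\tau^2E(1-|\phi_S(\xi)|^2).$$

By the first formula, $\Psi_\tau^{1/2}$ satisfies the triangle inequality. By the second formula and the bound $1-|\phi_S(u)|^2\le u^2\operatorname{var}S$, independent variables $S,S'$ satisfy

$$\Psi_\tau(S+S')\ge\Psi_\tau(S)+\Psi_\tau(S')-C\tau^{-2}\operatorname{var}S\operatorname{var}S'. \tag{2.6}$$

Also, changing the law of $S$ by $\beta$ in total variation changes $\Psi_\tau(S)$ by at most $\tau^2\beta$.

Write $\Psi_I=\Psi_{\tau_I}(S_I)$. First let $p_0/3\le|I|\le p_0$. Apply (2.2) with $F=\psi_{\tau_I}$ to the symmetrized variables $Z_i-\tilde Z_i$. Since $|\psi_\tau''|\le2$, (2.3) yields

$$\Psi_I\ge s_I(1-C\tau_I^{-2})-C(|I|v)^2\ge s_I-Cw^{-\varepsilon}|I|v.$$

Now let $p_0<|I|\le p$. Remove $S_G$ using the triangle inequality and Lemma 2.1. Then replace $S_{I'},S_{I''}$ by independent copies, and use (2.6) and the monotonicity in $\tau$. This gives

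$$\Psi_I\ge\Psi_{I'}+\Psi_{I''}-C|I|v\,(\eta^{1/2}+w^{2\varepsilon}\beta_I+w^{-2\varepsilon}).$$

The expression in parentheses is $O((\log n)^{-2})$ when $2\varepsilon<(1-\varepsilon)\delta$. Moreover $s_G\le C\eta|I|v$. Induction over $O(\log n)$ scales gives $\Psi_I\ge s_I-C|I|v/\log n$.

Let $D=S_I-\tilde S_I$. For $|y|\ge\tau$ we have $y^2-\psi_\tau(y)\ge y^2/e$. By Lemma 2.1,

$$E[D^2;\ |D|\ge\tau_I]\le2e(ES_I^2-\Psi_I)=o(|I|v).$$

By Chebyshev's inequality, $|\tilde S_I|\le\tau_I$ with probability at least $1/2$. On that event, $|S_I|>2\tau_I$ implies $|D|\ge|S_I|/2$. The lemma follows. ∎

Start with the union of all cells. Repeatedly replace each interval $I$ longer than $p$ by $I'$ and $I''$, and call the final family $\mathcal J$. Its members have lengths in $[p/3,p]$. They cover all but a fraction $O(\eta\log n)$ of the times.

LEMMA 2.3. *There is a law for $(Z_i)$, at total variation distance $o(1)$ from the true one, under which the $S_J$, $J\in\mathcal J$, are independent with their true distributions, and*

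$$E\Big(\sum Z_i-\sum_{J\in\mathcal J}S_J\Big)^2=o(nv).$$

PROOF. We define a law $\mu_I^*$ for the variables in $I$ by induction on $|I|$. Let $e_I$ be its distance from the true law. If $|I|\le p$, take the true law.

If $|I|>p$, begin with variables having the true law. By a maximal coupling, replace those in $I'\cup I''$ by variables with law $\mu_{I'}^*\otimes\mu_{I''}^*$. By another, replace those in $G$ by variables with law $\mu_G^*$. Let $\mu_I^*$ be the resulting joint law. Then

$$e_I\le e_{I'}+e_{I''}+e_G+\beta_I.$$

This recursion has $O(\log n)$ generations, each containing at most $n/p$ intervals longer than $p$. By (2.5), the total error is at most $C\eta^{-\nu}np^{-1-\delta}\log n=o(1)$.

Under these laws every $Z_i$ is centered, so

$$\|S_I\|_2\le(\|S_{I'}\|_2^2+\|S_{I''}\|_2^2)^{1/2}+\|S_G\|_2.$$

A bound on $ES_I^2/(|I|v)$ therefore grows by a factor of at most $1+C\eta^{1/2}$ per generation. By Lemma 2.1, this ratio stays bounded.

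Let $R_I$ be the part of $S_I$ not covered by $\mathcal J$. Then $R_I=R_{I'}+R_{I''}+S_G$, and the first two terms are independent. Hence a bound on $\|R_I\|_2/(|I|v)^{1/2}$ grows by at most $C\eta^{1/2}$ per generation. It starts at zero, and $\eta^{1/2}\log n\to0$. ∎

THEOREM 2.1. *Suppose Assumptions 1 and 2 hold, $b_n=b_1n^{-\rho/d}$ with $0<\rho<1$, and $X_t$ satisfies ARLT$(\theta,\nu)$ with $\nu>\nu^*(\theta,\rho)$. Then (1.1) holds.*

PROOF. By (2.4) and Lemma 2.3, it suffices to consider $(nv)^{-1/2}\sum_{J\in\mathcal J}S_J$ with independent summands. Its variance tends to $\sigma^2$ by (2.4) and Lemma 2.1. For small $\varepsilon$ we have $\tau_J^2\le w^{2\varepsilon}pv=o(nv)$. Lemma 2.2 now gives the Lindeberg condition. ∎

*Example 2.1.* Let $\theta=1$ and $b_n=n^{-1/(d+2)}$, so that $\kappa=1/d$. Condition (1.2) requires $\nu>3(d+1)$, whereas $\nu^*=1+1/d$.

*Remark 2.1.* If $f$ is Lipschitz and $\int\|z\||K(z)|dz<\infty$, the bias is $O(b_n)$. One may then replace $E\hat f_n(x)$ by $f(x)$ in (1.1) whenever $\rho>d/(d+2)$.

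## 3. Necessity of the condition $\nu>\nu^*$

Fix $x$, the bandwidths, and a kernel satisfying Assumption 1. Let $Q$ be the unit cube centered at $x$. Choose $z_0\ne0$ with $K(z_0)>0$, and put

$$D_n=\{y:\|(x-y)/b_n-z_0\|\le r_0\}.$$

The volume of $D_n$ is a constant multiple of $v$. If $r_0<\|z_0\|$ and $\alpha>0$ are small enough, there is $c_0>0$ such that

$$Y_t\ge c_0\quad\text{whenever }X_t\in D_n\text{ and }(1-\alpha)n\le t\le n. \tag{3.1}$$

We first describe the times of a single burst of visits to $D_n$. Let $N=2^h$ be the largest power of two not exceeding $w^\kappa$, and let $\lambda=v/N^2$. Note that $N\le w$ and $N^2\le Cnv$.

LEMMA 3.1. *Let $\theta<2$ and $\nu=\nu^*$. For large $n$ there are an integer $m=m_n$, with $m\to\infty$ and $\lambda m\to0$, and a random set $F\subset\{1,\dots,m\}$ with the following properties. The constants do not depend on $n$.*

(a) *$|F|\le N$ and $E|F|\ge cN$.*

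(b) *$\lambda\sum_{s\in Z}P(t,t'\in s+F)\le Cv^2$ for $t\ne t'$.*

(c) *If $A,A'$ are intervals of length at most $k$ with $l\ge1$ times between them, then*

$$\lambda\sum_{s\in Z}P(s+F\text{ meets both }A\text{ and }A')\le Ck^\theta l^{-\nu}(l/m)^{\nu/2}\,1\{l\le m\}.$$

PROOF. We take $F=\{\xi_1,\dots,\xi_N\}$, where the random integers $\xi_i$ satisfy

$$\sum_{i\ne j}P(\xi_i-\xi_j=t)\le CN^2v\qquad(t\in Z). \tag{3.2}$$

This implies (b). Let $U$ count the pairs $i\ne j$ with $\xi_i=\xi_j$. Then $EU\le CN$, and $|F|\ge N^2/(N+U)$ by the Cauchy–Schwarz inequality. Jensen's inequality gives (a). The left side of (c) vanishes for $l>m$. It remains to arrange (3.2), and (c) for $l\le m$.

*The case $\nu=\nu_1$.* Let $m=\lceil w\rceil$, and let the $\xi_i$ be independent and uniform on $\{1,\dots,m\}$. Then (3.2) holds. At most $m$ values of $s$ contribute to (c), so its left side is at most

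$$\lambda m\min\{1,(Nk/m)^2\}\le CN^{-2}(Nk/m)^\theta\le Ck^\theta m^{-\nu_1}.$$

This proves (c).

*The case $\nu=\nu_2>\nu_1$.* By (1.4), $0<\theta<1$. Put

$$a=w/N,\qquad N_i=2^{h-i},\qquad \ell_i=\lceil aN_i^{2/(2-\theta)}\rceil\quad(1\le i\le h),\qquad m=\sum\ell_i.$$

Then $m\asymp w^{1+\theta\kappa/(2-\theta)}$, so $\lambda m\to0$. Substitution of (1.3) gives

$$m^{\nu-\theta/2}\asymp w^{2\kappa+(1-\kappa)\theta/2}\asymp N^2a^{\theta/2}. \tag{3.3}$$

In a binary tree of depth $h$, give each vertex of depth $i$ an independent displacement, uniform on $\{1,\dots,\ell_i\}$. The position of a vertex is the sum of the displacements on its path from the root. Let $\xi_1,\dots,\xi_N$ be the positions of the leaves.

The paths of $2^iN_i^2$ ordered pairs of leaves first differ at depth $i$. For such a pair, the difference of positions has point probabilities at most $1/\ell_i$. Since

$$2^iN_i^2/\ell_i\asymp(N/a)(\ell_i/a)^{-\theta/2}, \tag{3.4}$$

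summing a geometric series proves (3.2).

Fix a vertex of depth $i$, and let $F_i$ be the set of positions of its leaves relative to its own position. For each $j$ with $i\le j\le h$, this set is covered by $N_i/N_j$ intervals of length $C\ell_j$. Consequently every interval $B$ with $|B|\le C\ell_i$ satisfies

$$|B-F_i|\le CN_i\,a\,(|B|/a)^{\theta/2}. \tag{3.5}$$

For $|B|\ge a$, this follows by choosing $\ell_j\asymp|B|$. For $|B|<a$, it follows from $|B-F_i|\le N_i|B|$.

Suppose $s+F$ meets both $A$ and $A'$. Then there are two siblings, of some depth $i$, one with a leaf in $A-s$ and the other with a leaf in $A'-s$. All their leaves lie within $C\ell_i$ of each other. Hence $\ell_i\ge cl$, and only the parts of $A,A'$ within $C\ell_i$ of the gap are relevant.

Condition on the displacements below the two siblings. By (3.5), each sibling has at most $CN_ia(k/a)^{\theta/2}$ admissible positions after translation by $s$. The difference of their positions has point probabilities at most $1/\ell_i$. Summing over $s$ and over pairs of siblings, and using (3.4), bounds the left side of (c) by

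$$C\lambda a^2(k/a)^\theta\sum_{\ell_i\ge cl}\frac{2^iN_i^2}{\ell_i}\le Ck^\theta l^{-\theta/2}N^{-2}a^{-\theta/2}.$$

By (3.3), this is at most $Ck^\theta l^{-\nu}(l/m)^{\nu-\theta/2}$. Since $\nu>\theta$, (c) follows. ∎

THEOREM 3.1. *Let $K$ satisfy Assumption 1, let $b_n=b_1n^{-\rho/d}$ with $0<\rho<1$, and let $0\le\theta<2$. There is a stationary sequence, with marginal law uniform on $Q$, that satisfies Assumption 2 and ARLT$(\theta,\nu^*)$ and for which (1.1) fails.*

PROOF. *Construction.* Choose a rapidly increasing sequence $n_j$, and use the subscript $j$ for quantities belonging to $n=n_j$. We require that the balls $D_j$ be disjoint subsets of $Q$, that $m_{j+1}\ge2m_j$, and that $\sum1/N_j$ be sufficiently small.

For each $j$ and $s\in Z$, independently start a Poisson$(\lambda_j)$ number of bursts of type $j$. Each burst places one point at every time of $s+F$, where $F$ is an independent copy of the set in Lemma 3.1. Every point carries an independent value, uniform on $D_j$, and an independent priority, uniform on $[0,1]$. The expected number of points of type $j$ at a given time is at most $v_j/N_j$.

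If there are points at time $t$, let $X_t$ be the value of the one with highest priority. Let $\pi_j\le v_j/N_j$ be the probability that this point has type $j$, and let $\pi_0$ be the probability that there is no point. Write $u_j$ for the uniform density on $D_j$. At times without points, draw $X_t$ independently from

$$u_0=\pi_0^{-1}\Big(1_Q-\sum_{j\ge1}\pi_ju_j\Big).$$

Since $\pi_ju_j\le C/N_j$, this is a bounded density. It is continuous at $x$, with $u_0(x)=1/\pi_0$. The sequence is stationary and $f=1_Q$.

*The hypotheses.* Call $j$ the type of $t$ if $X_t$ is drawn from $u_j$. Given all the types, the observations are independent and have densities, so joint densities exist. By (b) and the Poisson property, two distinct times have types $i,j\ge1$ with probability at most $Cv_iv_j$. At each point of $R^d$, only $u_0$ and at most one other $u_j$ are nonzero. Hence the densities $f_l$ are uniformly bounded, and Assumption 2 holds.

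Let $A,A'$ be as in (c). If we delete the bursts that meet both intervals, the observations in $A$ become independent of those in $A'$. Thus their original distance from independence is at most three times the probability that such a burst exists. By (c), this is at most

$$Ck^\theta l^{-\nu^*}\sum_{j:\,m_j\ge l}(l/m_j)^{\nu^*/2}\le Ck^\theta l^{-\nu^*}.$$

*Failure of (1.1).* Let $R_n$ be the conditional expectation of $T_n$ given all bursts, including their values and priorities. Conditionally, $T_n-R_n$ is a sum of independent centered variables bounded by $C(nv)^{-1/2}$. By the ergodic theorem and summation by parts, its conditional variance tends to $\pi_0u_0(x)\sigma^2=\sigma^2$. Therefore

$$Ee^{iuT_n}=e^{-u^2\sigma^2/2}Ee^{iuR_n}+o(1). \tag{3.6}$$

Take $n=n_j$, and note that $m=o(n)$. Cut $[(1-\alpha)n,n]$ into consecutive segments of length $m$. Select every second segment, omitting those that end within $m$ of $n$. Let $\mathcal G$ be generated by all bursts except those of type $j$ that start in a selected segment. Bursts from different selected segments affect disjoint sets of times. Given $\mathcal G$, the variable $R_n$ is therefore a constant plus independent contributions, one from each selected segment.

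A segment starts no burst with probability $P_0\to1$, and then contributes zero. It starts exactly one with probability $P_1\sim\lambda m$. In that case write its contribution as $\Delta/(nv)^{1/2}$. Clearly $|\Delta|\le CN$.

By (3.1), each time of the burst that was otherwise unoccupied adds at least $c_0-Cv$ to $\Delta$. A given time is otherwise occupied with probability at most $\sum_i v_i/N_i$, which we have made small. Hence (a) gives $E\Delta\ge cN$, and so $E\Delta^2\ge cN^2$.

Fix $u>0$ so small that $|u\Delta|\le(nv)^{1/2}$ always. Let $\phi$ be the conditional characteristic function of the contribution of a segment. Comparing two conditionally independent copies gives

$$1-|\phi(u)|^2\ge2P_0P_1E[1-\cos(u\Delta/(nv)^{1/2})\mid\mathcal G].$$

Let $\Gamma$ be the sum of the right sides over the selected segments. Their number is of order $n/m$, and $\lambda N^2=v$. Thus $0\le\Gamma\le C$ and $E\Gamma\ge c$. It follows that

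$$|Ee^{iuR_n}|\le Ee^{-\Gamma/2}\le1-c.$$

By (3.6), (1.1) fails along $n_j$. ∎

The remaining constructions use the following markers. Given $L\ge2$, let $\zeta_t$ be independent binary variables with $P(\zeta_t=1)=1/L$. An interval of length $L$ is *marked* if $\zeta$ reads $1,0,\dots,0$ on it. This has probability between $1/(eL)$ and $1/L$. Marked intervals are disjoint, and whether an interval is marked depends only on the variables inside it.

THEOREM 3.2. *Let $K$ and $b_n$ be as in Theorem 3.1, and let $0<\varepsilon\le1$. There is a stationary, pairwise independent sequence, with marginal law uniform on $Q$ and with joint densities of all orders, such that*

$$\hat\beta(k,l,m)=0\quad\text{whenever }l\ge\varepsilon(k+m), \tag{3.7}$$

*and for which (1.1) fails. It satisfies Assumption 2 and ARLT$(\theta,\theta)$ for every $\theta>0$.*

PROOF. Call a sequence *admissible* if it is a block factor of an i.i.d. sequence, is pairwise independent and uniform on $Q$, has joint densities, and satisfies (3.7). An i.i.d. uniform sequence is admissible.

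Let $X=\Phi(W)$ be admissible, with radius $R$. Fix an integer $r\ge6+3/\varepsilon$. For large $n$, put $\ell=\lfloor\alpha n/(2r)\rfloor>2R$ and $L=r\ell$. For an interval $J$ of length $\ell$, let $J^\circ$ be $J$ with $R$ times removed from each end, and define

$$U_J=(\ell v)^{-1/2}\sum_{t\in J^\circ}\big(1\{X_t\in D_n\}-P(X_t\in D_n)\big),\qquad H_J=\tfrac12(\cos U_J-E\cos U_J).$$

Thus $H_J$ is a centered function of $(W_t)_{t\in J}$, bounded by one.

Take independent markers of length $L$, and cut each marked interval into $r$ *pieces* of length $\ell$. Given the markers, let $W'$ have density $1+\prod_JH_J$ on each marked interval, relative to the law of $W$. The product is over the pieces of that interval. Different marked intervals are independent, and the other coordinates remain i.i.d.

Each marked interval can be generated from a uniform variable attached to its first time. Hence $W'$ and $X'=\Phi(W')$ are block factors of an i.i.d. sequence. Clearly $X'$ has joint densities.

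Integrating out any one piece turns $1+\prod H_J$ into $1$. It follows that $X'$ has the same laws as $X$ on pairs of times and on intervals of length $(r-3)\ell$.

Now let $A,A'$ be intervals with at least $2\ell$ times between them. A marked interval meeting both has a whole piece in the gap, and so has no effect. Thus $W'_A$ and $W'_{A'}$ are conditionally independent. Their conditional laws depend only on the marked intervals lying within distance $\ell$ of $A$ and of $A'$, respectively, and these two families are independent. Hence $W'_A$ and $W'_{A'}$ are independent.

This proves (3.7) for $X'$ when $l\ge3\ell$. If $\varepsilon(k+m)\le l<3\ell$, then $k+l+m\le(r-3)\ell$, and (3.7) is inherited from $X$. Therefore $X'$ is admissible.

Let $T_n'$ be the statistic in (1.1) computed from $X'$. Given the markers, its characteristic function at $1$ is

$$E\Big[e^{iT_n}\prod_I\Big(1+\prod_{J\subset I}H_J\Big)\Big], \tag{3.8}$$

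where $I$ ranges over the boundedly many marked intervals meeting $[1-R,n+R]$.

The variables $T_n$ and $U_J$ are sums of $2R$-dependent, uniformly small terms whose variances have bounded sum. Take any sequence of marker configurations as $n\to\infty$. By the central limit theorem for such arrays (Orey (1958)), every subsequence has a further subsequence along which these variables have a joint Gaussian limit. The $U_J$ are independent. Let $s^2$ be their common limiting variance, and let $\gamma_J$ be the limit of $\operatorname{cov}(T_n,U_J)$. For any set $\mathcal P$ of pieces, the Gaussian characteristic function gives

$$E\Big[e^{iT_n}\prod_{J\in\mathcal P}H_J\Big]\to e^{-\sigma^2/2}\prod_{J\in\mathcal P}\tfrac12e^{-s^2/2}(\cosh\gamma_J-1).$$

So every term in the expansion of (3.8) has a nonnegative limit.

With probability at least $1/e$, some marked interval lies in $[(1-\alpha)n,n]$. By (3.1) and pairwise independence, $\gamma_J\ge c$ for all its pieces. Consequently, for all large $n$,

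$$\operatorname{Re}Ee^{iT_n'}\ge e^{-\sigma^2/2}+c_1, \tag{3.9}$$

where $c_1>0$ does not depend on the admissible sequence $X$.

Repeat this modification with $n=n_1,n_2,\dots$, choosing $\ell_{j+1}\ge n_j$. After step $j$, the law of $n_j$ consecutive observations never changes. The limiting stationary law has all the stated finite-dimensional properties and satisfies (3.9) at every $n_j$. Finally, (3.7) implies $\hat\beta(k,l,m)\le((k+m)/l)^\theta$. ∎

The condition ARLT$(\theta,\nu)$ becomes weaker as $\nu$ decreases. Theorem 3.1 for $\theta<2$ and Theorem 3.2 for $\theta\ge2$ therefore give a counterexample for every $\nu\le\nu^*$.

## 4. The Bernoulli property

A stationary sequence is *Bernoulli* if its shift is isomorphic to that of an i.i.d. sequence, possibly of infinite entropy. Let $g$ be a positive nondecreasing function on the positive integers. Call a sequence *$g$-dependent* if $\hat\beta(n,l,n)=0$ whenever $l\ge g(n)$. Joint densities are not assumed in this section, and entropy is measured in bits.

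LEMMA 4.1. *Suppose $\sum g(n)/n^2=\infty$. Let $0<\delta<1/4$ and $N\ge1$. There is a binary block factor $V$ of finitely many independent sequences of i.i.d. fair bits such that $V$ is $g$-dependent, any $N$ consecutive values of $V$ are independent fair bits, and $V$ has entropy at most $5\delta$.*

PROOF. We impose linear equations over the field $F_2$ on marked intervals of many different lengths.

*Choice of scales.* Fix a small $\varepsilon_0\le1/12$. For $k\ge2$, let $g_k$ be the largest integer power of two not exceeding $\varepsilon_0\min\{g(2^{k-2}),2^k\}$. Put $\varepsilon_k=g_k2^{-k}$. Then $\sum\varepsilon_k=\infty$.

Call $k$ a *record* if $\varepsilon_j\le2^{(k-j)/4}\varepsilon_k$ for $2\le j<k$. If $k$ is not a record and $j$ is the last record before it, then $\varepsilon_k\le2^{-(k-j)/4}\varepsilon_j$. Thus the sum over records still diverges. For a record $k$,

$$g_k\ge c2^{3k/4},\qquad \sum_{j\le k}g_j\le3g_k.$$

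Take independent systems of marked intervals of lengths $2^k$, and call $k$ the *level*. Let $\pi_k$ be the probability that a given interval of level $k$ is marked, and put $m_k=\lfloor\delta g_k/12\rfloor$. We use only finitely many levels, all of them records exceeding a large number $k_0$. They are chosen so that

$$1-3\delta\le\sum m_k\pi_k\le1-2\delta.$$

Cut each marked interval of level $k$ into pieces of length $g_k$. The *load* of a piece is the sum of $m_j$ over the marked intervals of levels $j<k$ that it contains. Its mean is at most $(1-2\delta)g_k$. Marking events of one level are pairwise disjoint or independent, so its variance is at most

$$\sum_{2^j\le g_k}m_j^2g_k2^{-j}\le g_k\varepsilon_k^22^{k/2}\sum_{2^j\le g_k}2^{j/2}\le Cg_k^2\varepsilon_k^{3/2}.$$

Call a marked interval *active* if each of its $1/\varepsilon_k$ pieces has load at most $(1-\delta)g_k$. This depends only on the marker variables inside the interval. By Chebyshev's inequality, a marked interval is inactive with probability at most $C\delta^{-2}\varepsilon_0^{1/2}$. We choose $\varepsilon_0$ to make this at most $\delta$.

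*The equations.* On each active interval $I$ of level $k$, impose $H_ky_I=0$, where $H_k$ is a fixed $m_k\times2^k$ matrix over $F_2$. For a piece $J$ of $I$, let $\mathcal C_J$ be the space of sequences supported in $J$ that satisfy all equations of lower levels. At each level, at most two marked intervals meet $J$ without lying in it. Hence

$$\dim\mathcal C_J\ge\delta g_k-2\sum_{j<k}m_j\ge\delta g_k/2.$$

We choose the matrices successively so that, in every marker configuration,

$$H_k\text{ maps }\mathcal C_J\text{ onto }F_2^{m_k}\text{ for every piece }J\text{ of an active interval of level }k. \tag{4.1}$$

For a given space $\mathcal C_J$, a uniformly random matrix fails with probability at most $2^{m_k-\delta g_k/2}\le2^{-\delta g_k/3}$. The space is determined by the position of $J$ in $I$ and by the positions of the lower active intervals meeting $J$. The number of possibilities is at most

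$$2^k\prod_{k_0<j<k}(2^j+1)^{g_k2^{-j}+2}.$$

This is less than $2^{\delta g_k/3}$ if $k_0$ is large. So suitable matrices exist.

Start with i.i.d. fair bits, and treat the levels in increasing order. On each active interval, correct its equations by adding an element of $\mathcal C_J$, where $J$ is its first piece. By (4.1), this element can be taken to be a linear function of $H_ky_I$, chosen by a fixed rule from $\mathcal C_J$. The result $V$ is a block factor of the bits and the marker variables, and the latter are themselves functions of fair bits. Given the markers, the procedure is a continuous linear projection onto the space of all solutions. Hence $V$ is conditionally uniform on that space.

*Independence.* Let $u$ be a finitely supported binary sequence. The conditional expectation of $(-1)^{u\cdot V}$ is one if $u$ is a finite linear combination of the equations, and zero otherwise.

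Consider a nontrivial combination $u$. Call an interval *involved* if one of its equations has a nonzero coefficient. Let $J$ be a piece of an involved interval, and suppose $J$ meets no involved interval of higher level. By (4.1), some $y\in\mathcal C_J$ has $u\cdot y=1$. Thus $J$ meets the support of $u$.

In particular, the equations are linearly independent. If $k$ is the highest level involved, every piece of an involved interval of level $k$ meets the support. For large $k_0$, this proves the assertion about $N$ consecutive values.

Now start at any point of an involved interval. Its piece either meets the support or meets an involved interval of higher level. In the second case, move to that interval and repeat. This shows that every point of an involved interval is within $\sum_{j\le k}g_j\le3g_k$ of the support.

Suppose $u$ is supported in $A\cup A'$, where $A,A'$ are intervals of length $n$ with at least $g(n)$ times between them. Counting the pieces of level $k$ gives $2^k\le2(n+2g_k)$. Hence $2^{k-2}\le n$ and $3g_k\le g(n)/4$. Every involved interval therefore lies within distance $g(n)/4$ of $A$, or within that distance of $A'$.

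It follows that the restrictions of $u$ to $A$ and to $A'$ are themselves combinations of equations, taken from these two disjoint neighbourhoods. So $V_A$ and $V_{A'}$ are conditionally independent. Their conditional laws depend on disjoint sets of marker variables, and therefore they are independent.

*Entropy.* The marker variables have entropy at most $\delta$ if $k_0$ is large. The equations are linearly independent, and their mean number per unit time is at least $(1-\delta)(1-3\delta)$. Hence the conditional entropy of $V$ is at most $4\delta$. ∎

THEOREM 4.1. (i) *A stationary sequence in $R^d$ is Bernoulli if it satisfies ARLT$(\theta,\nu)$ with $\nu>\theta$, or if it is $g$-dependent with $\sum g(n)/n^2<\infty$.*

(ii) *If $g$ is positive and nondecreasing and $\sum g(n)/n^2=\infty$, there is a stationary $g$-dependent binary sequence with uniform marginal law and zero entropy.*

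PROOF. (i) Either hypothesis makes the sequence mixing. Either also provides integers $l_j$ for which the numbers

$$e_j=l_j2^{-j}+\hat\beta(2^j,l_j,2^j)$$

are summable. Take $l_j=\lceil2^{(1-\varepsilon)j}\rceil$ with small $\varepsilon$ in the first case, and $l_j=\lceil g(2^j)\rceil$ in the second.

Let $\mu$ be the law of the sequence obtained from a finite partition of $R^d$. Let $\mu^{(n)}$ be the law obtained by making its consecutive $n$-blocks independent. Write $\bar d$ for Ornstein's distance, the limiting least expected proportion of disagreements in a coupling.

A block of length $2^{j+1}$ can be coupled with two independent blocks of length $2^j$ so that the expected proportion of disagreements is at most $e_j$. To do so, omit the first $l_j$ coordinates of the second half and use a maximal coupling. Iteration gives $\bar d(\mu,\mu^{(2^j)})\le\sum_{i\ge j}e_i$.

Making $n$-blocks independent does not increase the distance between two laws, and it moves $\mu^{(2^j)}$ by at most $2^j/n$. Therefore

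$$\bar d(\mu,\mu^{(n)})\le2\sum_{i\ge j}e_i+2^j/n,$$

and $\bar d(\mu,\mu^{(n)})\to0$. A finite-valued ergodic process with this property is Bernoulli (Shields (1979)). A system generated by an increasing sequence of Bernoulli factors is Bernoulli (Ornstein (1974)). Refining the partition completes the proof.

(ii) Suppose $Y=\Phi(W)$ is a $g$-dependent binary block factor of radius $R$, where $W$ consists of $a$ independent sequences of i.i.d. fair bits. Apply Lemma 4.1 to $\tilde g(n)=g(\lceil n/2\rceil)/2$. Replace the components of $W$ by independent copies of $V$, and call the output $Y'$. This is again a block factor of fair bits. Its entropy is at most $5a\delta$, and it has the same law as $Y$ on intervals of length $N-2R$.

Since $g$ is unbounded, we can choose $n_0\ge2R$ with $g(n_0)\ge4R$. If $n\ge n_0$ and $l\ge g(n)$, then $l-2R\ge\tilde g(n+2R)$, so the corresponding blocks of $Y'$ are independent. Enlarging the blocks covers the case $n<n_0$, $l\ge g(n_0)$. The remaining cases are inherited from $Y$, provided $N\ge2n_0+g(n_0)+2R$. Thus $Y'$ is $g$-dependent.

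Start from i.i.d. fair bits and repeat this step, making the entropy less than $1/j$ at step $j$. After that step, choose $n_j>n_{j-1}$ such that $n_j$ consecutive values have entropy at most $2n_j/j$. In all later steps, take $N$ large enough to preserve their law. The limiting law is stationary and $g$-dependent, with uniform marginal. Its entropy is at most $2/j$ for every $j$. ∎

*Example 4.1.* Apply (ii) with $g(n)=n/\log(n+2)$, and let $X_t=(Y_t+U_t)/2$, where the $U_t$ are i.i.d. uniform on $[0,1]$ and independent of $Y$. This sequence has joint densities of all orders and satisfies ARLT$(\theta,\theta)$ for every $\theta>0$. It has the nontrivial factor $Y$ of zero entropy, so it is not Bernoulli. Together with (i), this shows that ARLT$(\theta,\nu)$ forces the Bernoulli property exactly when $\nu>\theta$.
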